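# Limits of Forward Validation in Bandwidth Selection for Regression With Long-Memory Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which ways of splitting a time series into training and validation data select the classical $n^{-1/5}$ bandwidth in locally linear regression. The regressors are geometrically β-mixing, and the errors contain an independent, additive, stationary component with an arbitrary spectral density. We assume smoothness and moment conditions, mild restrictions on the splits, and that the weighted mean curvature of the regression function is not zero. A scheme with training size $m$ is then consistent for every such component if and only if the Fourier transform of its validation weights minus its training weights is uniformly $O(m^{-2/5})$. For a scheme that trains only on the past, this forces $m=O(n^{5/7})$, and that order is attained. For a Gaussian component with Hurst index $H>1/2$, the rescaled hold-out of Yao and Tong is consistent if and only if $H<3/5$. Leave-$(2l+1)$-out cross-validation with $l\le n/6$ is consistent if and only if $l=o(n^{8/(5+5H)})$. Subtracting one difference of sample means makes all the schemes considered consistent.

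*Some key words:* bandwidth; cross-validation; forward validation; locally linear regression; long memory.

## 1 Introduction

This paper has two aims. One is to characterize the data splits that yield the right bandwidth when nothing is known about the memory of the errors. The other is to repair the splits that do not.

With a fixed design, correlated errors mislead ordinary cross-validation. The usual remedy is to delete $2l+1$ consecutive observations at a time (Chu and Marron 1991; Hall, Lahiri and Polzehl 1995). With a random design and mixing data, no remedy is needed (Härdle and Vieu 1992; Xia and Li 2002).

For random designs, Yao and Tong (1998) proposed a cheaper selector. It trains on the first $m$ observations, validates on the rest, and multiplies the resulting bandwidth by $(m/n)^{1/5}$, a rescaling that goes back to Marron (1987). They justified it under ρ-mixing. They also questioned whether taking $l>0$ helps at all, since neighbours in time are seldom neighbours in the state space.

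We ask the opposite question: can respecting the time order do harm? It can. Suppose that the validation errors exceed the training errors by $\Delta$ on average. The criterion then rewards a smoothing bias that imitates this shift, through a term proportional to $\Delta h^2$. This term is negligible only if $\Delta=o_p(m^{-2/5})$.

In our model this is the only obstruction, and a scheme that trains on the past alone cannot remove it. To be consistent for all the error processes considered, such a scheme must use windows of length $O(n^{5/7})$. Rescaling then becomes indispensable. For leave-$(2l+1)$-out cross-validation, stronger dependence makes the admissible $l$ *smaller*.

Random-design regression with long-memory errors was studied by Csörgő and Mielniczuk (1999), Efromovich (1999) and Yang (2001). From the last two we take the idea that long memory affects the level of the estimated curve rather than its shape. The closest work is Kulik and Lorek (2011). For the Nadaraya–Watson estimator with independent regressors and linear errors, they found that ordinary cross-validation gives a valid bandwidth. The value $H=3/5$ already appears there, as the point at which memory begins to govern the risk. Caron Parte, Dedecker and Michel (2026) treat penalized model selection under long memory. Li (2026) compares general time-series splits by training size, coverage and leakage under β-mixing, and finds expanding windows optimal among causal schemes in the first two respects. We know of no earlier necessary and sufficient condition on the split for bandwidth selection under long memory, nor of the resulting upper limits on $m$ and $l$.

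The selectors and the main results are in §2. Particular schemes are worked out analytically in §3. The regularity conditions and the underlying expansions, with their proofs, are in §4.

## 2 Bandwidth selectors

### 2.1 Locally linear regression

We observe scalar pairs $(X_t,Y_t)$, $1\le t\le n$, with
$$Y_t=f(X_t)+\xi_t+\epsilon_t. \tag{2.1}$$
Here $Z_t=(X_t,\xi_t)$ is stationary and mixing, $\mathrm E(\xi_t\mid X_t)=0$, and $X_t$ has density $p$. The *disturbance* $\{\epsilon_t\}$ is independent of $\{Z_t\}$. It is stationary, with mean zero, variance $\gamma$ and a spectral density $g$ that is otherwise unrestricted. Either of the two noise terms may be absent.

A disturbance has *index* $H\in(\frac12,1)$ if it is Gaussian and $g(\omega)\asymp|\omega|^{1-2H}$ on $[-\pi,\pi]$. Fractional Gaussian noise is an example.

For $S\subset\{1,\dots,n\}$, let $\hat f_{S,h}(x)$ be the intercept $a$ in the minimizer of
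$$\sum_{i\in S}\{Y_i-a-b(X_i-x)\}^2K\Big(\frac{X_i-x}{h}\Big).$$
We set it to zero if the minimizer is not unique. Let $\bar\epsilon_S$ be the mean of $\epsilon_i$ over $S$. For the whole sample we write $\hat f_{n,h}$ and $\bar\epsilon_n$.

Fix a weight function $w$. With $\sigma_0^2=\int u^2K(u)\,du$ and $\sigma^2(x)=\mathrm E(\xi_1^2\mid X_1=x)$, put
$$A=\frac{\sigma_0^4}{4}\int\ddot f^{\,2}wp,\qquad B=\frac{\sigma_0^2}{2}\int\ddot f\,wp,\qquad V=\int K^2\int(\sigma^2+\gamma)w .$$
The target is the constant bandwidth of Yao and Tong (1998, (2.17)),
$$h_n=\{V/(4An)\}^{1/5}.$$

This remains the natural target under long memory. The level error $\bar\epsilon_n$ passes into $\hat f_{n,h}$ unchanged, whatever $h$ is. For the rest of the error, Theorem 4 gives
$$\frac1n\sum_{t=n+1}^{2n}\{\hat f_{n,h}(X_t)-f(X_t)-\bar\epsilon_n\}^2w(X_t)=\Big(Ah^4+\frac V{nh}\Big)\{1+o_p(1)\},$$
and $h_n$ minimizes the leading factor.

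### 2.2 Bandwidth selection

A *scheme* is, for each $n$, a non-random probability distribution on pairs $(t,S)$. Here $t\in\{1,\dots,n\}$ is a validation time and $S\subset\{1,\dots,n\}\setminus\{t\}$ is a training set. Averages under this distribution are written $\langle\cdot\rangle$. The *training size* is $m=1/\langle|S|^{-1}\rangle$.

Let $\hat h_m$ minimize
$$CV(h)=\big\langle\{Y_t-\hat f_{S,h}(X_t)\}^2w(X_t)\big\rangle$$
over $\mathcal H_m=[c_1m^{-\delta_1},c_2m^{-\delta_2}]$, where $c_1,c_2>0$ and $0<\delta_2<\frac15<\delta_1<1$. The selected bandwidth is
$$\hat h_n=\hat h_m(m/n)^{1/5}.$$

The scheme is *consistent* if $\hat h_n/h_n\to1$ in probability. It is *universally consistent* if this holds for every disturbance allowed by condition (A5) in §4, the rest of the model being fixed. It is *forward* if always $S\subset\{1,\dots,t-1\}$.

The validation weight and the training weight of time $j$ are
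$$v_j=\langle 1(t=j)\rangle,\qquad u_j=\langle 1(j\in S)/|S|\rangle .$$
Each set of weights sums to one. Define
$$d_j=v_j-u_j,\qquad D(\omega)=\sum_jd_je^{\mathrm ij\omega},\qquad \Delta=\sum_jd_j\epsilon_j=\langle\epsilon_t-\bar\epsilon_S\rangle .$$

One forward scheme plays a special part. For an integer $m\le n/2$, the *tapered rolling window* has
$$S=\{t-m,\dots,t-1\},\qquad v_t\propto(t-m)(n+1-t),\qquad m<t\le n. \tag{2.2}$$

Finally, for any scheme put $\hat\Delta=\sum_jd_jY_j$, and define the corrected criterion
$$CV^*(h)=\big\langle\{Y_t-\hat\Delta-\hat f_{S,h}(X_t)\}^2w(X_t)\big\rangle. \tag{2.3}$$
For a single split, $\hat\Delta$ is the mean validation response minus the mean training response. The correction needs no further kernel evaluations.

### 2.3 Asymptotical optimality

In Theorems 1–3 we assume conditions (A1)–(A6) of §4. Throughout, $c$ and $C$ are positive constants whose values may change.

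**Theorem 1.** Let $B\ne0$.

(i) A scheme is consistent if and only if $m^{2/5}\Delta\to0$ in probability.

(ii) It is universally consistent if and only if
$$\sup_\omega|D(\omega)|=O(m^{-2/5}). \tag{2.4}$$
If (2.4) fails, there are a Gaussian disturbance and a subsequence along which both $P(\hat h_n>Mh_n)$ and $P(\hat h_n<h_n/M)$ tend to $\frac12$, for every $M>1$.

**Theorem 2.** Let $B\neq0$.

(i) A forward scheme can be universally consistent only if $m=O(n^{5/7})$.

(ii) It can be consistent for a disturbance of index $H$ only if $m=o(n^{5(2-H)/7})$.

(iii) For the scheme (2.2), the conditions in (i) and (ii) are also sufficient.

**Theorem 3.** If $CV$ is replaced by $CV^*$, every scheme is universally consistent, whatever the value of $B$.

**Proof of Theorem 1.** Theorem 5 in §4 gives $\hat h_n/h_n=y_0\{1+o_p(1)\}$, where $y_0$ is the point of $h_m^{-1}\mathcal H_m$ nearest to $\psi(\zeta)$. Here $\zeta$ is a non-zero constant times $m^{2/5}\Delta$, and $\psi:\mathbb R\to(0,\infty)$ is an increasing bijection with $\psi(0)=1$. The end points of $h_m^{-1}\mathcal H_m$ tend to $0$ and $\infty$, so (i) follows.

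Condition (A6) gives $\max|d_j|\le C/m$, and hence $\sum d_j^2\le C/m$. Suppose that (2.4) holds. By Parseval's identity, for every $M$,
$$m^{4/5}\mathrm E\Delta^2=m^{4/5}\int_{-\pi}^{\pi}|D|^2g\le CMm^{-1/5}+C\int_{\{g>M\}}g .$$
Letting $n\to\infty$ and then $M\to\infty$ proves consistency.

Suppose that (2.4) fails. The linear functionals $g\mapsto m^{4/5}\int|D|^2g$ on $L^1[-\pi,\pi]$ then have unbounded norms. By the uniform boundedness principle, they are unbounded at some $g_0$. They are therefore also unbounded at $g(\omega)=|g_0(\omega)|+|g_0(-\omega)|$. For the Gaussian disturbance with this spectral density, $\zeta$ is centred normal and its variance tends to infinity along a subsequence. This gives the last assertion. ∎

For a disturbance of index $H$, $\Delta$ is centred normal with variance of exact order
$$\|d\|_H^2=\int_{-\pi}^\pi|D(\omega)|^2|\omega|^{1-2H}d\omega .$$
By Theorem 1(i), consistency is then equivalent to
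$$m^{2/5}\|d\|_H\to0. \tag{2.5}$$

**Proof of Theorem 2.** Call a finitely supported sequence $(\theta_j)_{j\in\mathbb Z}$ *smooth at scale* $L\ge1$ if
$$\sum|\theta_j|\le CL,\qquad\sum|\theta_{j+1}-2\theta_j+\theta_{j-1}|\le C/L .$$
Two summations by parts show that such a sequence satisfies
$$\Big|\sum\theta_je^{\mathrm ij\omega}\Big|\le CL(1+L|\omega|)^{-2},\qquad|\omega|\le\pi. \tag{2.6}$$
Parseval's identity and the Cauchy–Schwarz inequality then give
$$\Big|\sum d_j\theta_j\Big|\le C\sup|D|,\qquad\Big|\sum d_j\theta_j\Big|\le CL^{1-H}\|d\|_H. \tag{2.7}$$

Take $\theta_j=\chi(j/n)$, where $\chi$ is a compactly supported $C^2$ function with $\chi(x)=x$ on $[0,1]$. This sequence is smooth at scale $n$. In a forward scheme the numbers $t-i$, $i\in S$, are distinct positive integers. Hence
$$\sum d_j\theta_j=\frac1n\Big\langle\frac1{|S|}\sum_{i\in S}(t-i)\Big\rangle\ge\frac{\langle|S|\rangle}{2n}\ge\frac m{2n}.$$
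It follows from (2.7) that
$$\sup|D|\ge cm/n,\qquad\|d\|_H\ge cm\,n^{H-2}. \tag{2.8}$$
Parts (i) and (ii) now follow from (2.4) and (2.5).

For the scheme (2.2),
$$D(\omega)=\Big(\sum_tv_te^{\mathrm it\omega}\Big)\Big(1-\frac1m\sum_{j=1}^me^{-\mathrm ij\omega}\Big),$$
and the sequence $(nv_t)$ is smooth at scale $n$. By (2.6), $|D(\omega)|\le Cm|\omega|(1+n|\omega|)^{-2}$. Thus $\sup|D|\le Cm/n$, and
$$\|d\|_H^2\le Cm^2n^{2H-4}\int_0^\infty\frac{x^{3-2H}}{(1+x)^4}\,dx ,$$
where the integral is finite. Both orders in (2.8) are attained, which proves (iii). ∎

**Proof of Theorem 3.** Put $R=h^4+(mh)^{-1}$. Expand the square in (2.3) and apply Theorem 4, noting that $\hat\Delta=O_p(1)$. Uniformly on $\mathcal H_m$,
$$CV^*(h)=C_n+Ah^4+\frac V{mh}-2(\Delta-\hat\Delta)B_h+o_p(R),$$
where $C_n$ is free of $h$ and $B_h=O(h^2)$.

Since $\sum d_j=0$, we have $\hat\Delta-\Delta=\sum d_j\{f(X_j)+\xi_j-\mathrm Ef(X_1)\}$. This is $o_p(m^{-2/5})$ by Lemma 1, because $\sum d_j^2\le C/m$. Also $m^{-2/5}h^2\le CR$. The term in $B_h$ is therefore $o_p(R)$, and the proof of Theorem 5 applies with $\zeta=0$. ∎

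**Remark 1.** The condition $B\ne0$ excludes a single linear relation on $f$. It holds in Examples 1 and 2 of Yao and Tong (1998) for every non-zero symmetric $w$ that is non-increasing in $|x|$. Indeed, $\ddot fp$ is there a positive multiple of $(x^2-1)e^{-x^2}$, whose integral over any interval $[-a,a]$ is negative.

When $B\neq0$ and consistency fails for a Gaussian disturbance, no other non-random rescaling restores it. Along a subsequence, $\zeta$ is centred normal with variance bounded away from zero. By Theorem 5, $\hat h_m$ is then not asymptotically equivalent to any non-random sequence.

## 3 Examples

We assume (A1)–(A5) and $B\ne0$. All the schemes below satisfy (A6).

**Example 1.** The selector of Yao and Tong has $S=\{1,\dots,m\}$ and $t$ uniform on $\{m+1,\dots,n\}$, with $m/n\to\tau\in(0,1)$. To measure the cost of its failure we use their loss, which includes the level error:
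$$M_n(h)=\frac1n\sum_{t=n+1}^{2n}\{\hat f_{n,h}(X_t)-f(X_t)\}^2w(X_t).$$

**Corollary 1.** (i) For a disturbance of index $H$, this selector is consistent if and only if $H<3/5$.

(ii) Let the disturbance be fractional Gaussian noise with $H>3/5$, and let $\delta_1>H/3$ and $\delta_2<(1-H)/2$. In probability, $\hat h_n$ is of exact order $n^{-(1-H)/2}$ on $\{B\Delta>0\}$ and of exact order $n^{-H/3}$ on $\{B\Delta<0\}$. Each event has probability $\frac12$. Moreover, $n^{2-2H}M_n(h_n)$ and $n^{2-2H}M_n(\hat h_n)$ converge in distribution, and the second limit has the strictly larger mean.

**Proof.** (i) Necessity follows from Theorem 2(ii). For sufficiency, note that $\sum|d_j|\le2$ and $\sum_{j\in\mathbb Z}|d_{j+1}-d_j|\le C/n$. Hence $|D(\omega)|\le C/(1+n|\omega|)$ and $\|d\|_H\le Cn^{H-1}$. Now use (2.5).

(ii) Let $W$ be fractional Brownian motion of index $H$ with $\mathrm{Var}\,W(1)=\gamma$. By self-similarity,
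$$n^{1-H}(\bar\epsilon_n,\Delta)\xrightarrow{d}(W(1),U),\qquad U=\frac{W(1)-W(\tau)}{1-\tau}-\frac{W(\tau)}\tau .$$
The variable $U$ is non-degenerate, so $|\zeta|$ in Theorem 5 has exact order $n^{H-3/5}$.

We have $\psi(\zeta)\sim\zeta^{1/2}$ as $\zeta\to\infty$ and $\psi(\zeta)\sim|\zeta|^{-1/3}$ as $\zeta\to-\infty$. The conditions on $\delta_1$ and $\delta_2$ ensure that $y_0=\psi(\zeta)$ with probability tending to one. This gives the two orders. It also gives, jointly with the limit above,
$$n^{1-H}\hat h_n^2\xrightarrow{d}Q=\tau^{2/5}(BU/A)_+ .$$

Apply Theorem 4 to the split of $\{1,\dots,2n\}$ into halves. For $h=h_n$ and for $h=\hat h_n$ we have $(nh)^{-1}=o_p(n^{2H-2})$, and so
$$M_n(h)=\bar\epsilon_n^2\int wp+2B\bar\epsilon_nh^2+Ah^4+o_p(n^{2H-2}).$$
The first limit is therefore $W(1)^2\int wp$, and the second is this plus $2BW(1)Q+AQ^2$.

Put $\Gamma(\lambda)=\mathrm{Var}\{W(1)+\lambda U\}$. By the symmetry $W\mapsto-W$,
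$$\mathrm E\{2BW(1)Q+AQ^2\}=\frac{B^2}{2A}\{\Gamma(\tau^{2/5})-\Gamma(0)\}.$$
Since $W(1)+\tau U=\{W(1)-W(\tau)\}/(1-\tau)$, we have $\Gamma(\tau)=\gamma(1-\tau)^{2H-2}>\Gamma(0)$. As $\Gamma$ is convex and $\tau^{2/5}>\tau$, the expectation is positive. ∎

The proof of (i) applies unchanged to expanding windows, where $S=\{1,\dots,t-1\}$ and $t$ is uniform on the integers in $(\tau n,n]$.

**Example 2.** Leave-$(2l+1)$-out cross-validation has $t$ uniform on $\{1,\dots,n\}$ and $S=S_t=\{i:|i-t|>l\}$. Its rescaling factor tends to one if $l=o(n)$.

**Corollary 2.** Let $1\le l\le n/6$. This scheme is universally consistent if and only if $l=O(n^{4/5})$. It is consistent for a disturbance of index $H$ if and only if $l=o(n^{8/(5+5H)})$.

**Proof.** Put $N=n-2l-1$ and $a_t=(l+1-t)_++(t+l-n)_+$. Then $|S_t|=N+a_t$ and $\sum a_t=l(l+1)$. Since $j\in S_t$ exactly when $t\in S_j$,
$$nd_j=1-\sum_{t\in S_j}\frac1{|S_t|}=b_j-\frac{a_j}N,\qquad 0\le b_j=\sum_{t\in S_j}\frac{a_t}{N|S_t|}\le\frac{l(l+1)}{N^2}.$$
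Thus $\sup|D|\le\sum|d_j|\le Cl^2/n^2$ and $\sum d_j^2\le Cl^3/n^4$. Splitting the integral defining $\|d\|_H^2$ at $|\omega|=1/l$ gives $\|d\|_H\le Cl^{1+H}/n^2$.

For lower bounds take $\theta_j=(1-|j-1|/l)_+$, which is smooth at scale $l$. For large $n$ we have $N\ge3(l+1)$, so
$$-\sum d_j\theta_j\ge\frac{l+1}{nN}\Big\{\frac{2l+1}6-\frac{l(l+1)}{2N}\Big\}\ge\frac{(l+1)^2}{6nN}.$$
By (2.7), $\sup|D|\asymp l^2/n^2$ and $\|d\|_H\asymp l^{1+H}/n^2$. Apply (2.4) and (2.5) with $m\asymp n$. ∎

**Example 3.** Any scheme with $d\equiv0$ is universally consistent. This covers ordinary cross-validation and cross-validation over equal consecutive blocks. It also covers Example 2 when distances are measured modulo $n$, since $u_j$ is then constant by symmetry. The failure in Corollary 2 is therefore due entirely to the two ends of the series. Likewise, a split into two halves becomes universally consistent once the halves also exchange roles.

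**Remark 2.** Our results concern a constant bandwidth for estimating $f$. They do not cover variable bandwidths, forecasting loss, or a long-memory component whose scale depends on $X_t$. They do not conflict with Yao and Tong (1998), whose mixing condition excludes long memory.

## 4 Asymptotical properties

The conditions used throughout are as follows.

(A1) $\{Z_t\}$ is strictly stationary and $\beta(k)\le Ce^{-ck}$. Here $\beta(k)$ is the total variation distance between the joint law of $\{Z_t,t\le0\}$ and $\{Z_t,t\ge k\}$ and the product of their laws. Also $\mathrm E(\xi_1\mid X_1)=0$, and $\xi_1$ and $f(X_1)$ have moments of all orders.

(A2) $w\ge0$ is $C^2$ on $\mathbb R$, and its support $J$ lies in the interior of a compact interval $I$. On $I$, the functions $f$ and $p$ are $C^2$, $p$ is positive and $\sigma^2$ is continuous. Also $A>0$.

(A3) The densities of $(X_1,X_{1+j})$, $j\ge1$, are bounded on $I\times I$, uniformly in $j$.

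(A4) $K$ is a symmetric $C^1$ probability density that vanishes outside $[-1,1]$.

(A5) $\{\epsilon_t\}$ is strictly stationary and independent of $\{Z_t\}$. It has mean zero, moments of all orders and a spectral density. Also $\mathrm{Cov}(\epsilon_1^2,\epsilon_{1+j}^2)\to0$ and $V>0$.

(A6) The scheme has $m\ge n^c$ and $\max_jv_j\le C/m$. It uses at most $n^C$ pairs $(t,S)$, and all of them have $|S|\ge cm$.

Condition (A5) imposes no rate of decay. Every non-zero centred stationary Gaussian sequence that has a spectral density and is independent of $\{Z_t\}$ satisfies it, by the Riemann–Lebesgue lemma.

Write
$$G(x)=\hat f_{S,h}(x)-f(x)-\bar\epsilon_S,\qquad R=h^4+(mh)^{-1}.$$
Inside $\langle\cdot\rangle$, functions of $x$ are evaluated at $X_t$, and functions of $z=(x,\xi)$ at $Z_t$.

**Theorem 4.** Assume (A1)–(A6). There are a non-random $B_h=Bh^2+o(h^2)$ and random variables $C_n'$, $C_n''$ free of $h$, with $C_n'=o_p(m^{-2/5})$, such that uniformly for $h\in\mathcal H_m$:

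(i) $\langle Gw\rangle=C_n'+B_h+o_p(R)$;

(ii) $\langle(\epsilon_t-\bar\epsilon_S+\xi_t)Gw\rangle=C_n''+\Delta B_h+o_p(R)$;

(iii) $\langle G^2w\rangle=Ah^4+V/(mh)+o_p(R)$.

Consequently, for some $C_n$ free of $h$,
$$CV(h)=C_n+Ah^4+\frac V{mh}-2\Delta B_h+o_p(R). \tag{4.1}$$

**Theorem 5.** Assume (A1)–(A6) and $B\ne0$. Let $\psi$ be the inverse of the increasing function $\varphi(y)=y^2-y^{-3}$, $y>0$. Put $\zeta=B\Delta/(Ah_m^2)$, and let $y_0$ be the point of $h_m^{-1}\mathcal H_m$ nearest to $\psi(\zeta)$. Then $\hat h_n/(h_ny_0)\to1$ in probability.

The proofs rest on three lemmas. We write $a\preceq b$ if $a\le C_\eta n^\eta b$ for every $\eta>0$. We write $U=O_\prec(b)$ if $\sup_{h\in\mathcal H_m}|U|/b=O_p(n^\eta)$ for every $\eta>0$.

On $\mathcal H_m$, both $h$ and $R$ are $O(n^{-c})$, and $h^2m^{-1/2}\le h^{1/2}R$. Hence
$$O_\prec\big(h^2m^{-1/2}+m^{-1}h^{-1/2}+h^2R+R^{3/2}\big)=o_p(R). \tag{4.2}$$

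By (A5) and the Borel–Cantelli lemma, $\max_{t\le n}|\epsilon_t|\preceq1$ almost surely. **We condition on such a path** until the last step in the proof of Theorem 4. Convergence in probability for almost every path implies unconditional convergence in probability.

Let $\mu$ be the law of $Z_1$, and let $\|\cdot\|$ be the $L^2$ norm under a product of copies of $\mu$. A function is *canonical* if its $\mu$-integral in each argument is zero. Put $k=\lceil\log^2n\rceil$. Two times are *close* if they differ by at most $2k$. A tuple of times is *spread* if no two of its entries are close.

We use the standard coupling for β-mixing sequences (Yoshihara 1976; Berbee 1979). By induction on the definition of $\beta$, any at most $n$ of the $Z_t$ whose times are at least $k$ apart have a joint law within $n\beta(k)$ of the product law. They can thus be coupled with independent copies outside an event of probability $n\beta(k)$. This is smaller than any power of $n^{-1}$. By the Cauchy–Schwarz inequality, that event contributes negligibly to the moments of any variable whose moments are all polynomially bounded.

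**Lemma 1.** Let $F$ be a canonical function of $r\le3$ arguments, with $\mathrm EF(Z_{\mathbf t})^4\le n^C$ for all $\mathbf t\in\{1,\dots,n\}^r$. Let the numbers $\alpha_{\mathbf t}$ satisfy $|\alpha_{\mathbf t}|\le n^C$ and vanish unless $\mathbf t$ is spread. Then
$$\Big[\mathrm E\Big\{\sum\alpha_{\mathbf t}F(Z_{\mathbf t})\Big\}^2\Big]^{1/2}\preceq\Big(\sum\alpha_{\mathbf t}^2\Big)^{1/2}\|F\|+n^{-10}.$$

**Proof.** Independently of the data, mark each integer independently with probability $1/k$. Let $\mathcal T$ be the set of marked integers that have no other mark within distance $k$. Each integer lies in $\mathcal T$ with probability $\varpi=k^{-1}(1-k^{-1})^{2k}\ge c/k$. For the entries of a spread tuple these events are independent. Therefore
$$\sum\alpha_{\mathbf t}F(Z_{\mathbf t})=\varpi^{-r}\,\mathrm E_{\mathcal T}\sum_{\mathbf t\in\mathcal T^r}\alpha_{\mathbf t}F(Z_{\mathbf t}).$$

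For fixed $\mathcal T$, couple the variables in the inner sum with independent ones. Two terms are then orthogonal unless their tuples are permutations of each other. The second moment is thus at most $r!\sum\alpha_{\mathbf t}^2\|F\|^2$, up to the coupling error. Minkowski's inequality completes the proof. ∎

Now put $e_i=\epsilon_i-\bar\epsilon_S$ and $K_{r,h}(y)=h^{-1}(y/h)^rK(y/h)$. For $x\in J$ define
$$s_r=\frac1{|S|}\sum_{i\in S}K_{r,h}(X_i-x),$$
$$q_r=\frac1{|S|}\sum_{i\in S}K_{r,h}(X_i-x)\{f(X_i)-f(x)-\dot f(x)(X_i-x)+\xi_i+e_i\}.$$
Let $\mathbf s=(s_0,s_1,s_2)$ and $\mathbf q=(q_0,q_1)$, with means $\bar{\mathbf s}$ and $\bar{\mathbf q}$. Since $\sum_{i\in S}e_i=0$, neither mean depends on $S$ or on the disturbance, and $\bar{\mathbf q}=O(h^2)$.

**Lemma 2.** We have $\max_S\sup_{x\in J}(|\mathbf s-\bar{\mathbf s}|+|\mathbf q-\bar{\mathbf q}|)=O_\prec\{(mh)^{-1/2}\}$, where $S$ ranges over the training sets of the scheme.

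**Proof.** Fix $S,x,h$, and let $T$ be one centred coordinate. Split $S$ into residue classes modulo $k$, and couple each class with independent variables. For every $\nu\ge2$, Rosenthal's inequality gives
$$\mathrm E|T|^\nu\preceq(mh)^{-\nu/2}+(mh)^{1-\nu}\preceq(mh)^{-\nu/2}.$$
Markov's inequality with large $\nu$ yields the bound simultaneously for $n^C$ sets $S$ and any grid of polynomially many points $(x,h)$. The function $T$ is Lipschitz in $(x,h)$ with constant at most $n^C(1+\max_{t\le n}|\xi_t|)$. A sufficiently fine polynomial grid therefore suffices. ∎

The third lemma uses the following terms.

- A *coefficient* is a non-random array, free of $h$, whose largest modulus is $\preceq1$.
- A *multiplier* is a function $a_h(z)$, $C^1$ in $h$, with $|a_h|+|h\partial_ha_h|\le C(1+|\xi|)$.
- A *kernel* is a function $\kappa_h(z',x)$, $C^1$ in $h$, with
$$|\kappa_h|+|h\partial_h\kappa_h|\le Ch^{-1}(1+|\xi'|)\,1(|x'-x|\le h,\ x\in J).$$
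- A *kernel average* is $T(x)=|S|^{-1}\sum_{i\in S}\lambda_i\bar\kappa_h(Z_i,x)$, where $\lambda_i=\lambda(i,S)$ is a coefficient and $\bar\kappa_h(z',x)=\kappa_h(z',x)-\mathrm E\kappa_h(Z_1,x)$.

**Lemma 3.** Let $\alpha=\alpha(t,S)$ be a coefficient, $a_h$ a multiplier, and $T,T'$ kernel averages.

(i) If the numbers $\alpha_j$ are free of $h$ and $|\alpha_j|\preceq u_j+v_j$, then
$$\sum_j\alpha_j\{a_h(Z_j)-\mathrm Ea_h\}=O_\prec(m^{-1/2}).$$

(ii) The function $a_h^*(z')=\int a_h(z)\kappa_h(z',x)\,\mu(dz)$ is a multiplier, and
$$\langle\alpha a_hT\rangle=\Big\langle\frac\alpha{|S|}\sum_{i\in S}\lambda_i\{a^*_h(Z_i)-\mathrm Ea_h^*\}\Big\rangle+O_\prec(m^{-1}h^{-1/2}).$$
In particular, $\langle\alpha a_hT\rangle=O_\prec(m^{-1/2})$.

(iii) We have
$$\langle\alpha a_hTT'\rangle=\Big\langle\frac\alpha{|S|^2}\sum_{i\in S}\lambda_i\lambda_i'\Big\rangle\int a_h(z)\,\mathrm{Cov}\{\kappa_h(Z_1,x),\kappa_h'(Z_1,x)\}\,\mu(dz)+O_\prec\{m^{-1}h^{-1/2}+(mh)^{-3/2}\}.$$

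**Proof.** *Reduction to fixed $h$.* Let $U(h)$ be one of the three remainders and $b(h)$ its asserted order. We shall show that $\mathrm E|U(h)|\preceq b(h)$, uniformly in $h$, using only the bounds on $|a_h|$, $|\kappa_h|$ and $|\kappa_h'|$.

Each remainder is multilinear in these functions. Thus $h\partial_hU$ is a sum of remainders of the same form, and $\mathrm E|h\partial_hU|\preceq b$ as well. Since $|h\partial_hb|\le Cb$, for any $h_0\in\mathcal H_m$,
$$\sup_h\frac{|U|}b\le\frac{|U(h_0)|}{b(h_0)}+\int_{\mathcal H_m}\frac{|h\partial_hU|+C|U|}{b}\,\frac{dh}h .$$
The right side has mean $\preceq1$, as required. We now fix $h$ and drop it from the notation.

*Basic bounds.* Put $\Lambda(x,x')=1+h^{-1}1(|x-x'|\le2h;\ x,x'\in I)$. By (A2),
$$|\bar\kappa(z',x)|\le C(1+|\xi'|)\Lambda(x,x'),\qquad\int|\bar\kappa(z',x)|^\nu\mu(dz')\le Ch^{1-\nu}\quad(\nu=1,2), \tag{4.3}$$
$$\int|a(z)\bar\kappa(z',x)\bar\kappa'(z'',x)|\,\mu(dz)\le C(1+|\xi'|)(1+|\xi''|)\Lambda(x',x''). \tag{4.4}$$
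The same integration over $z$ shows that $a^*$ is a multiplier.

Let $\Pi$ be a product of boundedly many factors $1+|\xi_t|$. For $i\ne j$ and $\nu\ge1$, (A3) and Hölder's inequality give
$$\mathrm E\{\Pi\,\Lambda(X_i,X_j)^\nu\}\preceq h^{1-\nu}. \tag{4.5}$$
This also holds for independent copies of $Z_1$.

*Part (i).* By (A6), $\sum\alpha_j^2\preceq m^{-1}$. Apply Lemma 1 with $r=1$.

*Part (ii).* The remainder is $\sum_{t\ne i}\alpha_{ti}F(Z_t,Z_i)$, where
$$F(z,z')=a(z)\bar\kappa(z',x)-\{a^*(z')-\mathrm Ea^*\}.$$
This function is canonical, and $\|F\|\preceq h^{-1/2}$. By (A6), $|\alpha_{ti}|\preceq v_t/m$ and $\sum|\alpha_{ti}|\preceq1$, so $\sum\alpha_{ti}^2\preceq m^{-2}$.

By Lemma 1, spread pairs contribute $\preceq m^{-1}h^{-1/2}$. Close pairs have total weight $\preceq m^{-1}$, and for them $\mathrm E|F|\preceq1$ by (4.5). The last assertion of (ii) follows from (i).

*Part (iii).* The left side is $\sum\alpha_{tij}F(Z_t,Z_i,Z_j)$, summed over $t\notin\{i,j\}$, where now
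$$F(z,z',z'')=a(z)\bar\kappa(z',x)\bar\kappa'(z'',x).$$
Draw $(t,S)$ from the scheme, and then draw $i$ and $j$ independently and uniformly from $S$. Up to a factor $\preceq1$, $|\alpha_{tij}|$ is bounded by the probability of $(t,i,j)$. Under this law, any $r$ of the three indices take prescribed values with probability at most $Cm^{-r}$. There are four cases.

(a) *The triple is spread.* Put $F_2(z',z'')=\int F\,\mu(dz)$. Both $F-F_2$ and $F_2$ are canonical. By (4.3)–(4.5), their norms are $\preceq h^{-1}$ and $\preceq h^{-1/2}$. The corresponding sums of squared weights are $\preceq m^{-3}$ and, after summing over $t$, $\preceq m^{-2}$. By Lemma 1 the contribution is $\preceq m^{-3/2}h^{-1}+m^{-1}h^{-1/2}$.

(b) *At least two of the three pairs are close.* The total weight is $\preceq m^{-2}$, and $\mathrm E|F|\le Ch^{-2}$. The contribution is $\preceq(mh)^{-2}$.

(c) *Exactly one pair is close, and $i\ne j$.* The total weight is $\preceq m^{-1}$. The remaining time lies on one side of the close pair, at distance more than $2k$. By coupling, its variable may be taken to be independent of the pair. Integrate it out by (4.3) or (4.4), and then use (4.5). This gives $\mathrm E|F|\preceq1$, so the contribution is $\preceq m^{-1}$.

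(d) *$i=j$, and $t$ is not close to $i$.* Put $F_0(z,z')=F(z,z',z')$, so that $\|F_0\|\preceq h^{-3/2}$. Decompose $F_0$ orthogonally into its mean, two centred functions of one argument, and a canonical function of both. For each of the last three, the sum of squared weights is $\preceq m^{-3}$. By Lemma 1 they contribute $\preceq(mh)^{-3/2}$.

The mean of $F_0$ is the integral in (iii), and is $O(h^{-1})$. Its total weight differs from the bracket in (iii) only by the terms with $t$ close to $i$, whose weight is $\preceq m^{-2}$.

All these errors are $\preceq m^{-1}h^{-1/2}+(mh)^{-3/2}$. ∎

**Proof of Theorem 4.** *Step 1: expansion of the estimator.* The normal equations give
$$G=\Phi(\mathbf s)\cdot\mathbf q,\qquad\Phi(\mathbf s)=(\Phi_0,\Phi_1)=\frac{(s_2,-s_1)}{s_0s_2-s_1^2}.$$
Uniformly on $J$, $\bar{\mathbf s}\to p(x)(1,0,\sigma_0^2)$. By Lemma 2, all the denominators are bounded away from zero with probability tending to one. Taylor's formula gives, uniformly in $S$ and $x\in J$,
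$$G=G_0+G_1+G_2+O_\prec(R^{3/2}),\qquad G^2=(G_0+G_1)^2+O_\prec(R^{3/2}). \tag{4.6}$$
Here, with $\Phi$ and its Jacobian $\dot\Phi$ evaluated at $\bar{\mathbf s}$,
$$G_0=\Phi\cdot\bar{\mathbf q},\qquad G_1=\Phi\cdot(\mathbf q-\bar{\mathbf q})+\{\dot\Phi\,(\mathbf s-\bar{\mathbf s})\}\cdot\bar{\mathbf q},\qquad G_2=\{\dot\Phi\,(\mathbf s-\bar{\mathbf s})\}\cdot(\mathbf q-\bar{\mathbf q}).$$

The functions $\Phi$, $\dot\Phi$ and $h^{-2}\bar{\mathbf q}$ are bounded, and remain so after applying $h\partial_h$. Also $G_0=\frac12\sigma_0^2h^2\ddot f+o(h^2)$ uniformly on $J$. Set $B_h=\int G_0wp$.

We distinguish three types of kernel average.

1. The coefficients are one, and the kernel is free of $\xi'$.
2. The coefficients are one, and the kernel is $\xi'$ times a kernel free of $\xi'$.
3. The coefficients are $e_i$, and the kernel is free of $\xi'$.

Then
$$G_1=h^2T_1+T_2+T_3, \tag{4.7}$$
where $T_r$ has type $r$. The kernels of $T_2$ and $T_3$ are $\xi'\kappa_h^\circ$ and $\kappa_h^\circ$, with
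$$\kappa_h^\circ(x',x)=\Phi_0K_{0,h}(x'-x)+\Phi_1K_{1,h}(x'-x).$$
Likewise, $G_2$ is a sum of two products. Each is a type 1 average times an expression of the form (4.7).

For averages of different types, the leading term in Lemma 3(iii) vanishes, because $\mathrm E(\xi_1\mid X_1)=0$ and $\sum_{i\in S}e_i=0$. For averages of the same type it is $O_\prec(R)$. By (4.2), for every coefficient and multiplier,
$$\langle\alpha a_hG_2\rangle=o_p(R). \tag{4.8}$$

*Step 2: the linear term.* This term can be of order $m^{-1/2}$, which is too large to discard. We show that its main part is free of $h$. Put $w_h(y)=\int\kappa_h^\circ(y,x)w(x)p(x)\,dx$. We claim that
$$|w_h-w|+|h\partial_hw_h|\le Ch^2. \tag{4.9}$$

The vector $\bar{\mathbf s}$ is $C^2$ in $h$, and its derivative at $h=0$ is $\dot p(x)(0,\sigma_0^2,0)$. Hence
$$p\Phi_0=1+\varrho_0,\qquad p\Phi_1=-h\dot p/p+\varrho_1,\qquad|\varrho_r|+|h\partial_h\varrho_r|\le Ch^2.$$
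The terms $\varrho_r$ contribute $O(h^2)$ to both $w_h$ and $h\partial_hw_h$. The rest of $w_h(y)$ is
$$\int K(u)\,w(y-hu)\,du-h\int uK(u)\,(w\dot p/p)(y-hu)\,du .$$
Since $w$ is $C^2$, $w\dot p/p$ is $C^1$ and $\int uK(u)\,du=0$, (4.9) follows.

Apply Lemma 3(ii) to (4.7) with $a_h=w$. The term $h^2T_1$ contributes $O_\prec(h^2m^{-1/2})$. For $T_2$ and $T_3$ we have $a_h^*=\xi'w_h(x')$ and $a_h^*=w_h(x')$. By (4.9) and Lemma 3(i), replacing $w_h$ by $w$ costs $O_\prec(h^2m^{-1/2})$. Hence
$$\langle\alpha wG_1\rangle=C_n(\alpha)+o_p(R), \tag{4.10}$$
where
$$C_n(\alpha)=\Big\langle\frac\alpha{|S|}\sum_{i\in S}\big[\xi_iw(X_i)+e_i\{w(X_i)-\mathrm Ew(X_1)\}\big]\Big\rangle$$
is free of $h$ and is $O_\prec(m^{-1/2})$.

For $a_h=\xi w(x)$ we have $a_h^*=0$, and so $\langle\xi_twG_1\rangle=o_p(R)$.

*Step 3: parts (i) and (ii).* Apply Lemma 3(i) to the multipliers $h^{-2}G_0w$ and $h^{-2}\xi G_0w$. This gives
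$$\langle\alpha wG_0\rangle=\langle\alpha\rangle B_h+o_p(R),\qquad\langle\xi_twG_0\rangle=o_p(R).$$
Together with (4.6), (4.8) and Step 2, we obtain
$$\langle\alpha Gw\rangle=C_n(\alpha)+\langle\alpha\rangle B_h+o_p(R),\qquad\langle\xi_tGw\rangle=o_p(R).$$
Take $\alpha=1$ for (i) and $\alpha=\epsilon_t-\bar\epsilon_S$ for (ii).

*Step 4: part (iii).* Lemma 3(i) gives $\langle G_0^2w\rangle=Ah^4+o_p(R)$. Lemma 3(ii) gives $\langle G_0G_1w\rangle=O_\prec(h^2m^{-1/2})$. By Lemma 3(iii) and Step 1, only $T_2^2$ and $T_3^2$ contribute more than $o_p(R)$ to $\langle G_1^2w\rangle$. Uniformly on $J$,
$$h\,\mathrm{Var}\{\kappa_h^\circ(X_1,x)\}\to\frac{\int K^2}{p(x)},\qquad h\,\mathrm{Var}\{\xi_1\kappa_h^\circ(X_1,x)\}\to\frac{\sigma^2(x)\int K^2}{p(x)} .$$
Therefore
$$\langle G_1^2w\rangle=\frac{\int K^2}{mh}\int(\sigma^2+\hat\gamma)w+(1+\hat\gamma)\,o_p(R),\qquad\hat\gamma=\Big\langle\frac m{|S|}\Big(\frac1{|S|}\sum_{i\in S}\epsilon_i^2-\bar\epsilon_S^2\Big)\Big\rangle .$$

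We now remove the conditioning. If a stationary sequence has autocovariances $r_j$, then for every $N$ the variance of its average over $S$ is at most
$$(2N+1)r_0/|S|+\sup_{j>N}|r_j| .$$
By (A5), $r_j\to0$ for both $\{\epsilon_t\}$ and $\{\epsilon_t^2\}$. Since $\langle m/|S|\rangle=1$ and $|S|\ge cm$, it follows that $\mathrm E|\hat\gamma-\gamma|\to0$. This proves (iii).

Finally, $Y_t-\hat f_{S,h}(X_t)=(\epsilon_t-\bar\epsilon_S+\xi_t)-G(X_t)$. Thus (4.1) follows from (ii) and (iii). ∎

**Proof of Theorem 5.** Put $y=h/h_m$, and define
$$\Psi(y)=y^4+4y^{-1}-2\zeta y^2,\qquad\mathcal E(y)=y^4+y^{-1}+|\zeta|y^2 .$$
Since $B\ne0$, (4.1) states that, uniformly on $\mathcal H_m$,
$$CV(h)=C_n+Ah_m^4\{\Psi(y)+o_p(1)\mathcal E(y)\}. \tag{4.11}$$

We have $\Psi'(y)=4y\{\varphi(y)-\zeta\}$. By the definition of $y_0$, $\{\varphi(y_0)-\zeta\}(y-y_0)\ge0$ for every $y\in h_m^{-1}\mathcal H_m$. Integrating, and writing $r=y/y_0$,
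$$\Psi(y)-\Psi(y_0)=y_0^4(r^2-1)^2+\frac{2(r-1)^2(r+2)}{y_0r}+2|\varphi(y_0)-\zeta|\,|y^2-y_0^2| .$$

Fix $\eta>0$, and suppose that $|r-1|\ge\eta$. Up to a positive factor depending only on $\eta$, the three terms are at least
$$y^4+y^2y_0^2+y_0^4,\qquad y^{-1}+y_0^{-1}+y^2y_0^{-3},\qquad|\varphi(y_0)-\zeta|(y^2+y_0^2),$$
respectively. Since $|\zeta|\le y_0^2+y_0^{-3}+|\varphi(y_0)-\zeta|$, we obtain
$$\Psi(y)-\Psi(y_0)\ge c_\eta\{\mathcal E(y)+\mathcal E(y_0)\}.$$
By (4.11), with probability tending to one no such $y$ minimizes the criterion. As $\hat h_n/h_n=\hat h_m/h_m$, the theorem follows. ∎
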